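\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,stmaryrd,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Rexp}{\mathbb{R}_{\exp}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Eq}{\mathtt{eq}}
\newcommand{\Ind}{\mathtt{ind}}
\newcommand{\Level}{\mathtt{level}}
\newcommand{\pick}{\mathtt{pick}}

\title{Indicative Conditionals, Probability,\\ and the Real Exponential Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
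Holliday and Icard proved that the logic of epistemic modals with Kolodny and MacFarlane's indicative conditional, a conditional of minimal epistemic change, is decidable. We determine what becomes of this logic, over finite models, when ``probably'' is added and may occur in antecedents. If minimal change still means passing to a maximal set of worlds, the logic is not recursively axiomatizable. However, we show that Kolodny and MacFarlane's clause is exactly \emph{local minimization of relative entropy}, and this gives a second extension. Our main theorem is that on this semantics, given auxiliary variables for fair coins, ``if'', ``must'', and ``probably'' express exactly those properties of a probability distribution that are definable without parameters in the real exponential field. Validity is polynomial-time equivalent to the first-order theory of that field, once formulas with $n$ variables are padded to length at least $2^n$. Hence the logic is recursively axiomatizable iff Tarski's exponential function problem has a positive solution, as it does under Schanuel's conjecture. The same holds for global minimization of relative entropy. For the local semantics we also find the exact depth of left nesting at which exponentiation appears. Below it, the logic is decidable by real algebra alone.
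\end{abstract}

When an antecedent contains an epistemic modal, deleting the worlds where it is false need not produce a state that accepts it. Kolodny and MacFarlane \cite{KM} therefore evaluate the consequent in all the maximal substates that do accept it. Holliday and Icard \cite{HI} saw in this a new kind of dynamic operator, one that names the outcome of an update and leaves the method to a principle of minimal change. They proved its logic decidable by a translation into \textsf{K45}. They also axiomatized the related semantics of Yalcin \cite{YalcinMT}, as part of a program of understanding semantic theories through their logics.

Their language omits an operator central to Yalcin's semantics, whose counterexample to modus tollens turns on ``probably''. Probabilistic constraints are also the classical setting for update directed at an outcome: one is told what the new probabilities must satisfy, and one changes the old ones as little as possible. This paper asks what the logic of minimal change becomes when ``probably'' is present.

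In \S\ref{Sem}, we show that the clause of \cite{KM} extends to the larger language in two ways. The first keeps its wording and gives a logic that cannot be recursively axiomatized. The second rests on the observation that the maximal accepting substates are the local minimizers of relative entropy. In \S\ref{Up}, we translate the second logic into the first-order theory of the real exponential field $\Rexp=(\mathbb{R},0,1,+,\cdot,<,\exp)$. In \S\ref{Down}, we give a translation in the opposite direction, which is the main work. The language has no numerals, no arithmetic, and no quantifiers, and all three have to be built out of the conditional. The outcome is that $\Rexp$ stands to the probabilistic language as \textsf{K45} stands to the language of \cite{HI}.

Updating by minimum relative entropy is an old idea \cite{Csiszar,ShoreJohnson}. It is known to generalize conditionalization \cite{Williams}, it has been applied to revision by conditionals \cite{KI}, and its side effects are the subject of van Fraassen's Judy Benjamin problem \cite{vF}. For update with ``probably'' in formal semantics, see \cite{YalcinCP}. The familiar propositional probability logics reduce to linear or polynomial real arithmetic \cite{FHM,Ibeling}, and a problem from another area that matches the existential theory of $\Rexp$ is studied in \cite{Hankala}. We know of no earlier determination of the expressive power or the decision problem of a logic in which such updates can be nested.

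\section{Adding Probability to the Semantics}\label{Sem}

The language $\mathcal{L}(\triangle,\Rightarrow)$ is given by
\[\varphi::= p\mid \neg\varphi\mid(\varphi\wedge\varphi)\mid\Box\varphi\mid\triangle\varphi\mid(\varphi\Rightarrow\varphi),\]
with $\Box$ read as ``must'', $\triangle$ as ``probably'', and $\Rightarrow$ as ``if''. We use the other Boolean connectives and $\Diamond:=\neg\Box\neg$ as abbreviations. The $\triangle$-free fragment $\mathcal{L}(\Rightarrow)$ is the language of \cite{HI}. A formula is \emph{nonmodal} if it contains none of $\Box,\triangle,\Rightarrow$. A \emph{state formula} is a Boolean combination of formulas whose main operator is one of these three. A \emph{state description} of $p_1,\dots,p_n$ is a conjunction containing exactly one of $p_i$ and $\neg p_i$ for each $i$.

A model is a pair $\mathcal{M}=\langle W,V\rangle$ of a finite nonempty set and a valuation. An \emph{information state} is a probability measure $\mu$ on $W$, whose support $\supp\mu$ is the set of live possibilities. We write $\mu_Y$ for $\mu(\cdot\mid Y)$. Let $\llbracket\varphi\rrbracket^\mu=\{w\in W\mid\mathcal{M},w,\mu\vDash\varphi\}$, and say that $\mu$ \emph{accepts} $\varphi$ if $\mu(\llbracket\varphi\rrbracket^\mu)=1$. Variables and Boolean connectives have their usual clauses, and:
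\begin{itemize}
\item $\mathcal{M},w,\mu\vDash\Box\varphi$ iff $\mu$ accepts $\varphi$;
\item $\mathcal{M},w,\mu\vDash\triangle\varphi$ iff $\mu(\llbracket\varphi\rrbracket^\mu)>1/2$;
\item $\mathcal{M},w,\mu\vDash\varphi\Rightarrow\psi$ iff every $\nu\in\Min(\varphi,\mu)$ accepts $\psi$.
\end{itemize}
Here $\Min(\varphi,\mu)$ is the set of \emph{minimal changes} of $\mu$ that accept $\varphi$. To define it, let
\[D(\nu\|\mu)=\sum_{w}\nu(w)\log\frac{\nu(w)}{\mu(w)}\]
be relative entropy, with natural logarithms and $0\log 0=0$. Let $\Acc(\varphi,\mu)$ be the set of states $\nu$ that accept $\varphi$ and have $\supp\nu\subseteq\supp\mu$, so that $D(\nu\|\mu)$ is finite. We consider three definitions.
\begin{itemize}
\item \emph{Subset semantics}: $\Min(\varphi,\mu)$ consists of the states $\mu_Y$ where $Y$ is maximal among the nonempty subsets of $\supp\mu$ such that $\mu_Y$ accepts $\varphi$.
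\item \emph{Entropic semantics}: $\Min(\varphi,\mu)$ consists of the local minimizers of $D(\cdot\|\mu)$ on $\Acc(\varphi,\mu)$. These are the $\nu\in\Acc(\varphi,\mu)$ such that $D(\nu\|\mu)\le D(\nu'\|\mu)$ for all $\nu'\in\Acc(\varphi,\mu)$ sufficiently near $\nu$.
\item \emph{Global variant}: $\Min(\varphi,\mu)$ consists of the global minimizers of $D(\cdot\|\mu)$ on $\Acc(\varphi,\mu)$.
\end{itemize}

A formula is \emph{valid} if it is true at all $\mathcal{M},w,\mu$. The truth of a state formula does not depend on $w$ and coincides with its acceptance, so we write $\mu\vDash\varphi$ for both. As in \cite{HI}, informational consequence from finitely many premises is the validity of $(\Box\sigma_1\wedge\dots\wedge\Box\sigma_n)\to\Box\varphi$. Our lower bounds use only state formulas, so they apply to that relation too.

The subset semantics is Kolodny and MacFarlane's clause, with probabilities conditionalized on the surviving worlds. (They also allow $Y=\varnothing$. That set is maximal only when no other $Y$ qualifies, and then the conditional is true on both definitions.) The entropic semantics looks quite different, but it is an equally faithful extension.

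\begin{proposition}\label{Cons}
For $\varphi\in\mathcal{L}(\Rightarrow)$, the subset semantics and the entropic semantics both make $\varphi$ true at $\mathcal{M},w,\mu$ iff Kolodny and MacFarlane's semantics makes it true at $\mathcal{M},w,\supp\mu$.
\end{proposition}

\begin{proof}
By induction, it suffices to show that the two definitions of $\Min(\varphi,\mu)$ agree whenever acceptance of $\varphi$ depends only on the support of a state. For $\supp\nu\subseteq Z\subseteq\supp\mu$ we have $D(\nu\|\mu)=D(\nu\|\mu_Z)-\log\mu(Z)$. So $\mu_Z$ is the unique minimizer among the states supported in $Z$.

Let $\nu$ be a local minimizer, and let $Z$ be any accepting support with $\supp\nu\subseteq Z\subseteq\supp\mu$. For $0<t\le1$ the state $(1-t)\nu+t\mu_Z$ has support $Z$, so it accepts $\varphi$. By convexity its divergence is smaller than that of $\nu$, unless $\nu=\mu_Z$. Hence $\nu=\mu_Z$ for every such $Z$, including $Z=\supp\nu$, and $\supp\nu$ is maximal. Conversely, let $Y$ be maximal. All states near $\mu_Y$ have support containing $Y$, so those in $\Acc(\varphi,\mu)$ have support exactly $Y$. Thus $\mu_Y$ is a local minimizer.
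\end{proof}

Locality matters here. For the antecedent $\Box p\vee\Box\neg p$, global minimization keeps only the more probable of the two answers. We include the global variant because it is the usual rule in formal epistemology.

We identify a nonmodal formula $\alpha$ with its truth set. On all three semantics, the antecedent $\alpha$ conditionalizes on $\alpha$ if $\mu(\alpha)>0$ and makes the conditional true otherwise. So for nonmodal $\alpha$ and $\beta$, the formulas
\[\alpha\precsim\beta\;:=\;\neg(\alpha\leftrightarrow\beta)\Rightarrow\neg\triangle\alpha,\qquad \alpha\approx\beta\;:=\;(\alpha\precsim\beta)\wedge(\beta\precsim\alpha)\]
say that $\mu(\alpha)\le\mu(\beta)$ and that $\mu(\alpha)=\mu(\beta)$. For a state formula $\psi$, the formula $\langle\varphi\rangle\psi:=\neg(\varphi\Rightarrow\neg\psi)$ says that \emph{some} member of $\Min(\varphi,\mu)$ accepts $\psi$.

\begin{example}\label{JB}
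Let $a,b,c$ be incompatible, each true at one world, with probabilities in the ratio $1:4:5$. Suppose that $a$ and $b$ are equally likely, that is, take $a\approx b$ as antecedent. The subset semantics can comply only by deleting both worlds, so $(a\approx b)\Rightarrow\Box c$ is true. It becomes false if we split the $b$-world into two worlds of weights $1$ and $3$. The entropic semantics moves to the ratio $2:2:5$ in either case. Thus $(a\approx b)\Rightarrow\triangle c$ is true, although $\triangle c$ is not. This gain for the unmentioned alternative is the Judy Benjamin effect \cite{vF}.
\end{example}

The \emph{rank} of a formula measures left nesting, ignoring plain conditionalization. Variables have rank $0$, the operators $\neg,\Box,\triangle$ preserve rank, $\wedge$ takes the maximum, and
\[\rk(\varphi\Rightarrow\psi)=\begin{cases}\rk\psi&\text{if $\varphi$ is nonmodal,}\\ \max(\rk\varphi+1,\rk\psi)&\text{otherwise.}\end{cases}\]
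Thus $\alpha\approx\beta$ has rank $0$, and the conditionals of Example \ref{JB} have rank $1$. Right nesting is unrestricted at every rank.

The sensitivity of the subset semantics to individual worlds has a high price.

\begin{theorem}\label{Subset}
On the subset semantics, the set of valid formulas is $\Pi^0_1$-complete, and so is the set of valid formulas of rank at most $1$. Neither is recursively axiomatizable.
\end{theorem}

\begin{proof}
Evaluation at $\mu$ visits only states $\mu_Y$. It therefore depends only on $\supp\mu$ and on which of the inequalities $2\mu(Z)>\mu(Y)$ hold for $Z\subseteq Y\subseteq W$. Any such pattern that is realized is realized by a rational $\mu$. So satisfiability is recursively enumerable.

For hardness, we use Trakhtenbrot's theorem in its form for graphs: the set of first-order sentences true in some finite simple graph is $\Sigma^0_1$-complete (see \cite{ELTT}). Take a prenex sentence $\theta=Q_1x_1\dots Q_kx_k\,\theta_0$. We may assume that the two variables in each atom are distinct. Choose distinct state descriptions $u,v,b,a_1,\dots,a_k$, and put
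\[\pick_i:=a_i\precsim u,\qquad \pick_*:=b\precsim v.\]

Suppose $\mu(u)>0$. The state $\mu_Y$ accepts $\pick_i$ iff $\mu(Y\cap a_i)\le\mu(Y\cap u)$, and this condition survives the addition of worlds outside $a_i$. So a minimal change for $\pick_i$ keeps every live world outside $a_i$, together with a maximal set $Z$ of live $a_i$-worlds such that $\mu(Z)\le\mu(u)$. Let $S_i$ be the finite nonempty set of the resulting numbers $\mu(Z)/\mu(u)$. Likewise, let $S_*$ be the set of numbers $\mu(Z)/\mu(u)$ for maximal sets $Z$ of live $b$-worlds with $\mu(Z)\le\mu(v)$. A change of one of these kinds does not affect the choices available for the others. Hence the formula
\[\Gamma:=\Diamond u\wedge\bigwedge_{i\ne j}\big(\pick_i\Rightarrow\langle\pick_j\rangle(a_i\approx a_j)\big)\]
says that $\mu(u)>0$ and $S_1=\dots=S_k$. Define a translation that commutes with the Boolean connectives by
\begin{align*}
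(x_i=x_j)^\circ&:=a_i\approx a_j, & (Ex_ix_j)^\circ&:=\neg(a_i\approx a_j)\wedge\langle\pick_*\rangle(b\approx(a_i\vee a_j)),\\
(\forall x_i\chi)^\circ&:=\pick_i\Rightarrow\chi^\circ, & (\exists x_i\chi)^\circ&:=\langle\pick_i\rangle\chi^\circ.
\end{align*}
Suppose $\mu\vDash\Gamma$, and let $H$ be the graph on $S_1$ in which distinct $r,r'$ are adjacent iff $r+r'\in S_*$. Each branch in the evaluation of $\theta^\circ$ applies $\pick_1,\dots,\pick_k$ once each and then $\pick_*$ at most once. So $\mu\vDash\theta^\circ$ iff $H\vDash\theta$.

It remains to see that every finite graph arises in this way. Give vertex $l\in\{1,\dots,n\}$ the number $r_l=\frac12+2^{-l}$. Distinct pairs of vertices have distinct sums. Take one $u$-world of weight $1$ and one $v$-world of weight $2$. For each $i$ take $n$ worlds satisfying $a_i$, of weights $r_1,\dots,r_n$. For each edge $\{l,l'\}$ take a $b$-world of weight $r_l+r_{l'}$. Then normalize. Since $r_l\in(\frac12,1]$, the maximal sets $Z$ are the singletons, except that $S_*=\{0\}$ if there are no edges. So $\Gamma$ holds and $H$ is isomorphic to the given graph. Thus $\theta$ has a finite model iff the rank $1$ formula $\Gamma\wedge\theta^\circ$ is satisfiable.
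\end{proof}

The entropic semantics behaves very differently. To describe its expressive power, we let formulas mention some auxiliary propositions that carry no information.\footnote{Something of the kind is needed. With only the variable $p$, an induction shows that truth on the entropic semantics depends on $\mu$ only through which of $\{0\},(0,\frac12),\{\frac12\},(\frac12,1),\{1\}$ contains $\mu(p)$.}

\begin{definition}
Let $S$ be the set of state descriptions of $p_1,\dots,p_n$, and let $\Delta_S$ be the simplex of probability vectors indexed by $S$. For a state $\mu$, let $\bar\mu=(\mu(s))_{s\in S}$. Further variables $q_1,\dots,q_k$ are \emph{fair coins} for $\mu$ if $\mu(s\wedge t)=2^{-k}\mu(s)$ for all $s\in S$ and all state descriptions $t$ of $q_1,\dots,q_k$. A set $A\subseteq\Delta_S$ is \emph{expressible with fair coins} if there are $k$ and a state formula $\varphi$ in $p_1,\dots,p_n,q_1,\dots,q_k$ such that, whenever the $q_j$ are fair coins for $\mu$, we have $\mu\vDash\varphi$ iff $\bar\mu\in A$.
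\end{definition}

\begin{theorem}[Main theorem]\label{Main}
On the entropic semantics, and also on its global variant:
\begin{enumerate}
\item\label{MainA} A set $A\subseteq\Delta_S$ is expressible with fair coins iff it is first-order definable without parameters in $\Rexp$. Both directions are effective, and formulas of rank at most $3$ suffice.
\item\label{MainB} The theory $\Th(\Rexp)$ many-one reduces to validity in polynomial time, using formulas of rank at most $3$ with logarithmically many variables. Conversely, the validity of a formula $\varphi$ with $n$ variables many-one reduces to $\Th(\Rexp)$ in time polynomial in $|\varphi|+2^n$.
\end{enumerate}
\end{theorem}

A complete theory is decidable as soon as it is recursively enumerable, so part \ref{MainB} has the following consequence.

\begin{corollary}\label{Cor}
On either of these two semantics, the set of valid formulas is recursively axiomatizable iff it is decidable iff $\Th(\Rexp)$ is decidable.
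\end{corollary}

The decidability of $\Th(\Rexp)$ is Tarski's exponential function problem \cite{Tarski}. Macintyre and Wilkie \cite{MW} proved that $\Th(\Rexp)$ is decidable if its existential part is, and that it is decidable if Schanuel's conjecture holds for real numbers (see also \cite{BG}). A recent preprint \cite[\S3.1]{Report} reports that Schanuel's conjecture was proved by OpenAI in 2026. We have not checked that proof and do not use it. If it is correct, then both logics in Corollary \ref{Cor} are decidable. Theorem \ref{Main} identifies their expressive power and complexity in either case.

Our last result locates the point at which exponentiation enters.

\begin{theorem}\label{Threshold}
On the entropic semantics:
\begin{enumerate}
\item\label{ThrA} The truth condition of a formula of rank at most $1$ is effectively definable in the ordered field of reals. Validity for these formulas is decidable.
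\item\label{ThrB} Some formula of rank $2$ has a truth condition that is not semialgebraic. The existential theory of $\Rexp$ many-one reduces in polynomial time to satisfiability for formulas of rank at most $2$. Hence validity for these formulas is decidable iff $\Th(\Rexp)$ is.
\end{enumerate}
\end{theorem}

In particular, no reduction axioms can translate the language into a logic of polynomial inequalities between probabilities. Note also that the rank $1$ fragment, which is undecidable on the subset semantics, is decidable on the entropic semantics.

\section{From Conditionals to Exponentiation}\label{Up}

In this section and the next, ``minimizer'' means local minimizer on the entropic semantics and global minimizer on the global variant. Statements cover both cases unless we say otherwise. We will use the following elementary lemma three times.

\begin{lemma}\label{Fibre}
Let $\pi\colon A\to B$ be a continuous surjection between subsets of normed spaces, and let $f\colon A\to\mathbb{R}$. Suppose that each fibre $\pi^{-1}(b)$ is convex, that $f$ is convex on it and has its least value there at a unique point $\sigma(b)$, and that $\sigma$ is continuous. Then the minimizers of $f$ are exactly the points $\sigma(b)$ where $b$ is a minimizer of $f\circ\sigma$.
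\end{lemma}

\begin{proof}
If $a\neq\sigma(\pi(a))$, then $f$ is smaller than $f(a)$ at every other point of the segment from $a$ to $\sigma(\pi(a))$, so $a$ is not a minimizer. If $\sigma(b)$ is a local minimizer of $f$, then $b$ is a local minimizer of $f\circ\sigma$, since $\sigma$ is continuous. Conversely, let $b$ be a local minimizer of $f\circ\sigma$. For $a$ near $\sigma(b)$, the point $\pi(a)$ is near $b$, so $f(a)\ge f(\sigma(\pi(a)))\ge f(\sigma(b))$. For global minimizers, omit the conditions of nearness.
\end{proof}

Fix variables $p_1,\dots,p_n$, with $S$ and $\bar\mu$ as above.

\begin{lemma}\label{Vector}
For each $\varphi$ in these variables there is a function $f_\varphi\colon\Delta_S\to\{0,1\}^S$ such that, in any model, if $w$ satisfies $s\in S$, then $\mathcal{M},w,\mu\vDash\varphi$ iff $f_\varphi(\bar\mu)_s=1$. Moreover, the vectors $\bar\nu$ for $\nu\in\Min(\varphi,\mu)$ are exactly the minimizers of $D(\cdot\|\bar\mu)$ on
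\[B_\varphi(\bar\mu):=\{y\in\Delta_S\mid \supp y\subseteq\supp\bar\mu\text{ and }y\cdot f_\varphi(y)=1\}.\]
\end{lemma}

\begin{proof}
First we derive the second claim for $\varphi$ from the first. By the first claim, $\nu$ accepts $\varphi$ iff $\bar\nu\cdot f_\varphi(\bar\nu)=1$. So $\nu\mapsto\bar\nu$ maps $\Acc(\varphi,\mu)$ onto $B_\varphi(\bar\mu)$ with convex fibres. Put $\sigma(y)=\sum_{s\in\supp\bar\mu}y_s\,\mu(\cdot\mid s)$. On the fibre over $y$ we have
\[D(\nu\|\mu)=D(\nu\|\sigma(y))+D(y\|\bar\mu),\]
and Lemma \ref{Fibre} applies.

The first claim now follows by induction. The vector $f_p(x)$ is constant, $f_{\neg\varphi}=1-f_\varphi$, and $f_{\varphi\wedge\psi}$ is the coordinatewise product of $f_\varphi$ and $f_\psi$. The vectors $f_{\Box\varphi}(x)$, $f_{\triangle\varphi}(x)$, and $f_{\varphi\Rightarrow\psi}(x)$ consist of ones if, respectively,
\begin{itemize}
\item $x\cdot f_\varphi(x)=1$,
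\item $x\cdot f_\varphi(x)>1/2$,
\item $y\cdot f_\psi(y)=1$ for every minimizer $y$ of $D(\cdot\|x)$ on $B_\varphi(x)$,
\end{itemize}
and they consist of zeros otherwise.\footnote{The proof also works for arbitrary probability spaces, if $\Acc(\varphi,\mu)$ is restricted to states of finite relative entropy and nearness is measured in total variation. So these two logics do not depend on our restriction to finite models.}
\end{proof}

\begin{proposition}\label{ToExp}
A parameter-free definition in $\Rexp$ of the graph of $f_\varphi$ can be computed in time polynomial in $|\varphi|+2^n$.
\end{proposition}

\begin{proof}
Extend each $f_\varphi$ by zero outside $\Delta_S$. The function $D$ is definable in $\Rexp$, and $y$ is a local minimizer of $D(\cdot\|x)$ on $B_\varphi(x)$ iff
\[y\in B_\varphi(x)\;\wedge\;\exists\varepsilon>0\,\forall z\,\big(z\in B_\varphi(x)\wedge\|z-y\|^2<\varepsilon\to D(y\|x)\le D(z\|x)\big).\]
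For global minimizers, omit $\varepsilon$. So each clause in the proof of Lemma \ref{Vector} is a first-order definition, of length polynomial in $2^n$, in terms of the functions for the immediate subformulas. It applies these functions to a bounded number of tuples of variables.

To avoid copying definitions, we use a standard device \cite{FR}. Put the clause in prenex form, and let $f_\varphi(z^1),\dots,f_\varphi(z^r)$ be the occurrences of $f_\varphi$ in its matrix. Replace them by new tuples $b^1,\dots,b^r$, quantified existentially after the prefix, and add to the matrix the conjunct
\[\forall z\,\forall b\,\Big(\bigvee_{j\le r}(z=z^j\wedge b=b^j)\to f_\varphi(z)=b\Big).\]
Do the same for the other immediate subformula, if there is one. The definition for each subformula is now inserted only once.
\end{proof}

At rank $1$ the logarithms can be removed. It is familiar from algebraic statistics that minimizing relative entropy under rational linear equations leads to polynomial equations \cite{PS}. We need a version for local minimizers on sets that need be neither convex nor closed.

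\begin{proposition}\label{RankOne}
On the entropic semantics, if $\rk\varphi\le1$, then the graph of $f_\varphi$ is effectively definable in the ordered field of reals.
\end{proposition}

\begin{proof}
For $\chi$ of rank $0$, extend $f_\chi$ to nonzero nonnegative vectors by normalizing. By induction, each condition $f_\chi(x)_s=1$ is effectively a Boolean combination of homogeneous linear inequalities with integer coefficients. Indeed, $\Box$ and $\triangle$ require only a case distinction on the value of $f$ for their argument, and a nonmodal antecedent sets some coordinates to zero.

Every antecedent $\chi$ occurring in $\varphi$ has rank $0$. So it suffices to define, for such $\chi$, the relation ``$y$ is a local minimizer of $D(\cdot\|x)$ on $B_\chi(x)$''. The hyperplanes occurring in the description of $f_\chi$, together with the coordinate hyperplanes, divide $\Delta_S$ into finitely many relatively open polytopes, which we call strata. Their closures have computable rational vertices. The support is constant on each stratum, and $B_\chi(x)$ is a union of strata determined by $\supp x$.

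Let $y$ lie in a stratum $C\subseteq B_\chi(x)$. A small neighbourhood of $y$ meets only strata $C'$ with $C\subseteq\overline{C'}$. The function $D(\cdot\|x)$ is continuous and convex on the vectors supported in $\supp x$. Hence $y$ is a local minimizer on $B_\chi(x)$ iff, for each stratum $C'\subseteq B_\chi(x)$ with $C\subseteq\overline{C'}$, the point $y$ minimizes $D(\cdot\|x)$ on $\overline{C'}$. Fix such a $C'$.

Case 1: $C'$ has larger support than $y$. Moving a distance $t$ from $y$ toward a point of $C'$ changes $D$ by $c\,t\log t+O(t)$ with $c>0$. So $y$ does not minimize $D$ on $\overline{C'}$.

Case 2: the supports are equal. By the first-order condition for convex functions, $y$ minimizes $D(\cdot\|x)$ on $\overline{C'}$ iff it minimizes there the linear function
\[\ell(z)=\sum_{s\in\supp y}z_s\log(y_s/x_s).\]
Now $y$ is a convex combination, with positive coefficients, of all the vertices of $\overline C$. So this holds iff $\ell(v')\ge\ell(v)$ for all vertices $v'$ of $\overline{C'}$ and $v$ of $\overline C$. Each such inequality says that
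\[\prod_{s\in\supp y}(y_s/x_s)^{v'_s-v_s}\ge1.\]
The exponents are fixed rationals, so this is equivalent to a polynomial inequality in $x$ and $y$. Taking a disjunction over $C$ and $\supp x$ gives the required definition.
\end{proof}

\section{From Exponentiation to Conditionals}\label{Down}

We represent positive real numbers by ratios of probabilities. Addition is available from the start, through disjunction. Multiplication will come from the Judy Benjamin effect, and exponentiation from supposing that two questions are independent. Quantification will come from an antecedent all of whose accepting states are equally far from the prior.

It is convenient to treat states as nonzero measures up to a positive factor, and to speak of \emph{weights}. An \emph{event} is a nonmodal formula. Let $\Delta_k^\circ$ be the set of probability vectors of length $k$ with positive entries. We write $D(\rho\|m)=\sum_i\rho_i\log(\rho_i/m_i)$ also when $m$ is not normalized, and $H(\rho)=-\sum_i\rho_i\log\rho_i$.

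Given pairwise incompatible events $a_1,\dots,a_k$ with disjunction $a$, say that $\varphi$ \emph{imposes} $K\subseteq\Delta_k^\circ$ on them if, for every state $\nu$,
\[\nu\text{ accepts }\varphi\quad\text{iff}\quad\nu(a)>0\text{ and }(\nu(a_i)/\nu(a))_{i\le k}\in K.\]

\begin{lemma}\label{Block}
Suppose that $\varphi$ imposes $K$ on $a_1,\dots,a_k$, and that these events have positive weights $m=(m_1,\dots,m_k)$ under $\mu$. Then the members of $\Min(\varphi,\mu)$ are exactly the states obtained as follows. Choose a minimizer $\rho$ of $D(\cdot\|m)$ on $K$. Rescale the worlds in each $a_i$ by a common factor, so that $a_i$ has weight $e^{-D(\rho\|m)}\rho_i$. Leave the weights of all other worlds unchanged.
\end{lemma}

\begin{proof}
The construction commutes with scaling, so assume that $\mu$ is normalized. Let $\pi$ send $\nu\in\Acc(\varphi,\mu)$ to $(\nu(a_i)/\nu(a))_i$. Its fibres are convex. For $\rho\in K$, put $d=D(\rho\|m)$, and let $g$ be the function equal to $e^{-d}\rho_i/m_i$ on $a_i$ and to $1$ outside $a$. The state described in the lemma is $\sigma(\rho)=g\mu/Z$, where $Z=\mu(\neg a)+e^{-d}$. For $\nu$ in the fibre over $\rho$,
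\[\sum_w\nu(w)\log g(w)=\nu(a)\sum_i\rho_i\big(\log(\rho_i/m_i)-d\big)=0.\]
Therefore $D(\nu\|\mu)=D(\nu\|\sigma(\rho))-\log Z$. So $\sigma(\rho)$ is the unique least point of its fibre, and its divergence $-\log Z$ is a strictly increasing function of $d$. Apply Lemma \ref{Fibre}.
\end{proof}

In each of the following abbreviations, the displayed arguments are pairwise incompatible events. The rank $0$ formula
\[\Eq(a_1,\dots,a_k):=\bigwedge_i\big(\Diamond a_i\wedge(a_i\approx a_1)\big)\]
imposes the uniform vector. By Lemma \ref{Block}, as an antecedent it replaces positive weights $m_1,\dots,m_k$ by $k$ copies of their geometric mean. So if $a,b,c,d$ have positive weights, the rank $1$ formula
\[[ab=cd]\;:=\;\Eq(a,b)\Rightarrow\big(\Eq(c,d)\Rightarrow(a\approx c)\big)\]
is true iff $\mu(a)\mu(b)=\mu(c)\mu(d)$. It follows that the rank $1$ formula
\[\Ind(a_1,\dots,a_k;b_1,\dots,b_k):=\bigwedge_i(\Diamond a_i\wedge\Diamond b_i)\wedge\bigwedge_{i\ne j}[a_ib_j=a_jb_i]\]
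imposes the set of tables with two rows $\theta\rho$ and $(1-\theta)\rho$, where $0<\theta<1$ and $\rho\in\Delta_k^\circ$. It says that the row is independent of the column. Minimizing relative entropy under such a constraint is the mean field approximation of statistical physics (see \cite{WJ}), and the first part of the next lemma is the usual computation.

\begin{lemma}\label{MeanField}
Let the two rows have positive weights $m=(m_i)$ and $m'=(m'_i)$. For $0<\theta<1$, let $\rho(\theta)$ be the probability vector proportional to $(m_i^\theta m_i'^{\,1-\theta})_i$, and let
\[F(\theta)=\theta\log\theta+(1-\theta)\log(1-\theta)-\log\sum_i m_i^\theta m_i'^{\,1-\theta}.\]
\begin{enumerate}
\item\label{MFa} The minimal changes for $\Ind$ correspond to the minimizers $\theta$ of $F$. The new rows are proportional to $\theta\rho(\theta)$ and $(1-\theta)\rho(\theta)$, with a common factor.
\item\label{MFb} Suppose that $k\le3$, and that $m_i=Ar_i^3$ and $m'_i=Br_i$ for some positive $A,B,r_i$. Then $F$ has exactly one minimizer, namely the unique solution of
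\begin{equation}\label{Crit}
\log\frac{\theta}{1-\theta}=\sum_i\rho(\theta)_i\log\frac{m_i}{m'_i}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The divergence of the table $(\theta\rho,(1-\theta)\rho)$ from $(m,m')$ is $F(\theta)+D(\rho\|\rho(\theta))$. Part \ref{MFa} follows from Lemma \ref{Block} and from Lemma \ref{Fibre}, applied to the map that sends a table to $\theta$.

For part \ref{MFb}, $F'(\theta)$ is the left side of (\ref{Crit}) minus the right side. It tends to $-\infty$ at $0$ and to $+\infty$ at $1$. Moreover,
\[F''(\theta)=\frac1{\theta(1-\theta)}-\operatorname{Var}_{\rho(\theta)}\Big(\log\frac{m_i}{m'_i}\Big).\]
Here $\rho(\theta)_i$ is proportional to $r_i^{1+2\theta}$. So $\log(m_i/m_i')$ differs from $\frac{2}{1+2\theta}\log\rho(\theta)_i$ by a quantity independent of $i$. Since $t\log^2t\le4/e^2<1$ on $(0,1]$ and $k\le3$, the variance is at most
\[\frac4{(1+2\theta)^2}\sum_i\rho(\theta)_i\log^2\rho(\theta)_i<\frac{12}{(1+2\theta)^2}\le\frac1{\theta(1-\theta)}.\]
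The last step uses $(1+2\theta)^2-12\theta(1-\theta)=(1-4\theta)^2$. Thus $F''>0$, and the claim follows.
\end{proof}

Define a relation on positive reals as follows. Let $G(x_1,x_2,x_3,x_4,y,z)$ hold iff, for the rows $m=(x_1,x_2)$ and $m'=(x_3,x_4)$, some minimizer $\theta$ of $F$ satisfies
\[\frac{\theta}{1-\theta}=y\quad\text{and}\quad\frac{\rho(\theta)_1}{\rho(\theta)_2}=z.\]
Scaling both rows by a common factor changes $F$ only by a constant. Let $\mathfrak{P}=(\mathbb{R}_{>0},1,+,\cdot,\le,G)$. The \emph{basic} atoms are
\[x\le y,\quad x=1,\quad x+y=z,\quad xy=z,\quad G(x_1,x_2,x_3,x_4,y,z),\]
where the variables in each atom are pairwise distinct. Any formula can be rewritten in polynomial time with basic atoms only, by introducing existentially quantified variables for subterms and for repeated arguments. This keeps existential formulas existential.

\begin{lemma}\label{Interpret}
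From a formula $\eta$ in the language of $\Rexp$ one can compute, in polynomial time, a formula $\eta'$ with only basic atoms that is equivalent in $\mathfrak{P}$ to $\eta$ for positive values of the free variables. On the entropic semantics, if $\eta$ is existential, then $\eta'$ can be taken existential.
\end{lemma}

\begin{proof}
We first define powers. Let $x,y,z>0$ and $\theta=y/(1+y)$. We claim that
\begin{equation}\label{Pow}
z=x^{1+2\theta}\quad\text{iff}\quad\exists A\;G(Ax^3,A,x,1,y,z).
\end{equation}
These rows have the form in Lemma \ref{MeanField}.\ref{MFb}, with $r=(x,1)$. For every $A$ we have $\rho(\theta)_1/\rho(\theta)_2=x^{1+2\theta}$, which gives the direction from right to left. For the converse, the right side of (\ref{Crit}) is $\log A+2\rho(\theta)_1\log x$, and $\rho(\theta)$ does not depend on $A$. So a suitable $A$ makes the given $\theta$ the minimizer.

Replacing $z$ by $xz$ in (\ref{Pow}), we obtain an existential definition of the relation ``$0<s<2$ and $z=x^s$''. For $s\ge2$, we have $z=x^s$ iff $x=z^{1/s}$. So $z=x^s$ is existentially definable for all positive $x,s,z$.

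Next we define $e$. It is the unique $b>0$ such that $b^s\ge s^b$ for all $s>0$, because $(\log s)/s$ has its unique maximum at $e$. On the entropic semantics there is also an existential definition, which detects the point at which a critical point ceases to be a local minimizer. Write $u=\log x$ and $t=2\theta-1$, so that
\[\theta\log\theta+(1-\theta)\log(1-\theta)=-\log2+t^2/2+t^4/12+O(t^6).\]
For the rows $(x,x^{-1})$ and $(x^{-1},x)$, the sum in $F$ is $2\cosh(ut)$, and
\[F=\mathrm{const}+(1-u^2)\,t^2/2+(1+u^4)\,t^4/12+O(t^6).\]
So $\theta=\frac12$ is a local minimizer iff $|u|\le1$. For the rows $(4x^{1/2},x^{-2})$ and $(4x^{-1/2},x^2)$, the sum in $F$ is $4e^{ut/2}+e^{-2ut}$. A random variable equal to $\frac12$ with probability $\frac45$ and to $-2$ with probability $\frac15$ has first three cumulants $0,1,-\frac32$. Hence
\[F=\mathrm{const}+(1-u^2)\,t^2/2+u^3t^3/4+O(t^4),\]
and now $\theta=\frac12$ is a local minimizer iff $|u|<1$. The ratio $\rho(\frac12)_1/\rho(\frac12)_2$ is $1$ for the first table and $4$ for the second. Therefore $x=e$ iff
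\[x>1\;\wedge\;G(x,x^{-1},x^{-1},x,1,1)\;\wedge\;\neg G(4x^{1/2},x^{-2},4x^{-1/2},x^2,1,4).\]
Naming the arguments by existentially quantified variables gives an existential definition.

Finally, represent each real number as a difference of two positive reals, and a positive free variable $x$ as $(x+1)-1$. Order, addition, and multiplication become polynomial conditions after moving negative terms to the other side. For exponentiation,
\[\exp(v-w)=v'-w'\quad\text{iff}\quad e^v+w'e^w=v'e^w.\]
Unnest the terms of $\eta$ and substitute these definitions. If $\eta$ is existential, we can unnest so that the graph of $\exp$ occurs only positively.
\end{proof}

It remains to simulate quantifiers. Consider eighteen pairwise incompatible events $t_{ij},u_i,v_i,g_i$, where $1\le i,j\le3$. Let $\mathtt{shape}$ be the conjunction of:
\begin{itemize}
\item $\Diamond a$, for each $a$ among the eighteen events;
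\item $[t_{ik}t_{jl}=t_{il}t_{jk}]$, for $i\ne j$ and $k\ne l$;
\item $u_i\approx\bigvee_jt_{ij}$, \ $u_i\approx\bigvee_jt_{ji}$, \ $v_i\approx u_i$, and $g_i\approx g_1$, for each $i$;
\item $\bigvee_ig_i\approx\bigvee_iu_i$.
\end{itemize}
A positive matrix whose $2\times2$ minors vanish is determined by its row and column sums. So $\mathtt{shape}$ holds iff, after scaling, there is a $\rho\in\Delta_3^\circ$ such that the weights are
\begin{equation}\label{Shape}
t_{ij}\colon\rho_i\rho_j,\qquad u_i\colon\rho_i,\qquad v_i\colon\rho_i,\qquad g_i\colon1/3.
\end{equation}
Let $\hat\rho\in\Delta_{18}^\circ$ be this list of weights divided by $4$. Let $\mathtt{test}$ be the right-nested conditional with the six successive antecedents
\[\Eq(t_{11},u_1),\ \Eq(t_{22},u_2),\ \Eq(t_{33},u_3),\ \Eq(v_1,g_1),\ \Eq(v_2,g_2),\ \Eq(v_3,g_3)\]
and the final consequent $\langle\Ind(u_1,u_2,u_3;v_1,v_2,v_3)\rangle(u_1\approx v_1)$. Put $\Level:=\mathtt{shape}\wedge\mathtt{test}$. This formula has rank $2$.

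\begin{lemma}\label{LevelLem}
The formula $\Level$ imposes $K=\{\hat\rho\mid\rho\in\Delta_3^\circ,\ H(\rho)=\frac12\log3\}$ on the eighteen events. If they have equal positive weights $m$, then every point of $K$ is a minimizer of $D(\cdot\|m)$ on $K$. As $\hat\rho$ ranges over $K$, the ratio $\rho_1/\rho_2$ takes every positive value.
\end{lemma}

\begin{proof}
Start from the weights (\ref{Shape}). The six antecedents take geometric means, after which $u_i$ has weight $\rho_i^{3/2}$ and $v_i$ has weight $(\rho_i/3)^{1/2}$. These rows have the form in Lemma \ref{MeanField}.\ref{MFb}, with $r_i=\sqrt{\rho_i}$. So there is a unique minimal change for $\Ind$, and it accepts $u_1\approx v_1$ iff $\theta=\frac12$ solves (\ref{Crit}). At $\theta=\frac12$ the column vector $\rho(\theta)$ is proportional to $(r_i^2)_i$, so it is $\rho$ itself. Thus (\ref{Crit}) becomes
\[0=\sum_i\rho_i\log(\sqrt3\,\rho_i)=\tfrac12\log3-H(\rho).\]
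This proves the first claim.

The four groups of events each have total $\frac14$ in $\hat\rho$. Their conditional entropies are $2H(\rho)$, $H(\rho)$, $H(\rho)$, and $\log3$. So
\[H(\hat\rho)=\log4+H(\rho)+\tfrac14\log3,\]
which is constant on $K$. When the entries of $m$ are equal, $D(\hat\rho\|m)$ differs from $-H(\hat\rho)$ by a constant. This proves the second claim.

For the third, fix $x>0$ and consider $\rho=\big(\frac{\lambda x}{1+x},\frac{\lambda}{1+x},1-\lambda\big)$. Its entropy tends to $0$ as $\lambda\to0$. At $\lambda=\frac12$ it is at least $\log2>\frac12\log3$. So some intermediate $\lambda$ gives a point of $K$ with $\rho_1/\rho_2=x$.
\end{proof}

\begin{proposition}\label{FromExp}
Let $\eta$ be a formula in the language of $\mathfrak{P}$ with only basic atoms and with all its variables among $x_1,\dots,x_N$. Let $c_0,\dots,c_N,d_1,\dots,d_{16}$ be pairwise incompatible events. One can compute in polynomial time a state formula $\eta^\bullet$ such that, whenever $\mu$ gives all these events positive probability,
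\[\mu\vDash\eta^\bullet\quad\text{iff}\quad\mathfrak{P}\vDash\eta\text{ under the assignment }x_i\mapsto\mu(c_i)/\mu(c_0).\]
The rank of $\eta^\bullet$ is at most $3$, and at most $2$ if $\eta$ is quantifier-free.
\end{proposition}

\begin{proof}
Write $c_x$ for the event assigned to a variable $x$. The translation commutes with the Boolean connectives, and on the arithmetical atoms it is
\begin{align*}
(x\le y)^\bullet&:=c_x\precsim c_y, & (x=1)^\bullet&:=c_x\approx c_0,\\
(x+y=z)^\bullet&:=(c_x\vee c_y)\approx c_z, & (xy=z)^\bullet&:=[c_xc_y=c_zc_0].
\end{align*}
For an atom $G$ whose six variables are assigned the events $a_1,a_2,b_1,b_2,c_y,c_z$, in that order, the translation is the rank $2$ formula
\[\langle\Ind(a_1,a_2;b_1,b_2)\rangle\big([a_1c_0=b_1c_y]\wedge[a_1c_0=a_2c_z]\big).\]
By Lemma \ref{Block}, the change for $\Ind$ leaves the ratios between $c_0,c_y,c_z$ as they were. By Lemma \ref{MeanField}.\ref{MFa}, it makes the ratio of $a_1$ to $b_1$ equal to $\theta/(1-\theta)$, and that of $a_1$ to $a_2$ equal to $\rho(\theta)_1/\rho(\theta)_2$. So the translation is correct on atoms.

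For the quantifier $\forall x_i$, choose the eighteen events as follows. Let $u_1:=c_i$, let $u_2$ be the disjunction of all the $c_j$ with $j\neq i$, including $c_0$, and let the other sixteen be $d_1,\dots,d_{16}$. Let $\Eq_i$ be $\Eq$ applied to all eighteen, and let $\Level_i$ be the corresponding instance of $\Level$. Put
\[(\forall x_i\,\chi)^\bullet:=\Eq_i\Rightarrow(\Level_i\Rightarrow\chi^\bullet).\]
The first antecedent gives the eighteen events equal weights. By Lemmas \ref{Block} and \ref{LevelLem}, the second then produces one state for each $\hat\rho\in K$. Both changes keep all the $c_j$ and $d_j$ positive. Both rescale the worlds in $u_2$ by a common factor, so the values of the $x_j$ for $j\neq i$ are unchanged. The new value of $x_i$ is
\[\frac{\rho_1}{\rho_2}\cdot\frac{\mu(u_2)}{\mu(c_0)},\]
which ranges over all positive reals by Lemma \ref{LevelLem}. The equivalence follows by induction. Since $\chi^\bullet$ occurs once, and only as a consequent, the bounds on rank and running time follow as well.
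\end{proof}

The two remaining theorems are now a matter of assembling the translations.

\begin{proof}[Proof of Theorem \ref{Main}]
We start with part \ref{MainB}. Every point of $\Delta_S$ is realized in the model with one world for each state description. So $\varphi$ is valid iff $f_\varphi$ is the vector of ones throughout $\Delta_S$, and Proposition \ref{ToExp} gives the reduction to $\Th(\Rexp)$. Conversely, given a sentence $\eta$, form $\eta'$ by Lemma \ref{Interpret}. Take the events of Proposition \ref{FromExp} to be distinct state descriptions of $\lceil\log_2(N+17)\rceil$ variables. Let $\mathtt{pos}$ be the conjunction of $\Diamond a$ for all these events $a$. Then $\mathtt{pos}$ is satisfiable, so $\Rexp\vDash\eta$ iff $\mathtt{pos}\to(\eta')^\bullet$ is valid.

For part \ref{MainA}, suppose that $\varphi$ expresses $A$ with $k$ fair coins. Apply Proposition \ref{ToExp} to $\varphi$, and substitute $2^{-k}x_s$ for the coordinate indexed by $s\wedge t$. This defines $A$ in $\Rexp$.

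Conversely, suppose that $\eta$ defines $A$. For each nonempty $Y\subseteq S$, let $\eta_Y$ result from $\eta$ by substituting $0$ for the variables $x_s$ with $s\notin Y$. Form $\eta'_Y$, keeping its bound variables distinct from its free ones. Take $k$ large enough, and let $t_0,t_1,\dots$ be the state descriptions of $q_1,\dots,q_k$. Apply Proposition \ref{FromExp} with $c_0:=t_0$, with the event $s\wedge t_1$ for the variable $x_s$ when $s\in Y$, and with distinct descriptions among $t_2,t_3,\dots$ for all the remaining events. If the $q_j$ are fair coins for $\mu$ and $\supp\bar\mu=Y$, then all these events have positive probability, and $x_s$ has the value $\mu(s\wedge t_1)/\mu(t_0)=\mu(s)$. Hence $A$ is expressed by
\[\bigvee_{\varnothing\neq Y\subseteq S}\Big(\bigwedge_{s\in Y}\Diamond s\wedge\bigwedge_{s\notin Y}\neg\Diamond s\wedge(\eta'_Y)^\bullet\Big).\qedhere\]
\end{proof}

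\begin{proof}[Proof of Theorem \ref{Threshold}]
Part \ref{ThrA} follows from Proposition \ref{RankOne} and Tarski's decision procedure for the ordered field of reals \cite{Tarski}.

For part \ref{ThrB}, consider the translation of a basic atom $G$. If its truth condition were semialgebraic, then $G$ would be semialgebraic, and by (\ref{Pow}) so would be the function $s\mapsto2^s$ on $(1,3)$. This is false. Next, let $\eta$ be an existential sentence. By Lemma \ref{Interpret}, we may take $\eta'$ to be $\exists x_1\dots\exists x_N\,\chi$ with $\chi$ quantifier-free. Every assignment of positive reals is represented by some state satisfying $\mathtt{pos}$. So $\Rexp\vDash\eta$ iff $\mathtt{pos}\wedge\chi^\bullet$ is satisfiable, and this formula has rank at most $2$. If validity at rank $2$ is decidable, then the existential theory of $\Rexp$ is decidable, and hence so is $\Th(\Rexp)$ by \cite{MW}. The converse follows from Theorem \ref{Main}.
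\end{proof}

One feature of our definitions deserves comment. If $\mu(p)\le\frac12$, there is no closest state accepting $\triangle p$, so $\triangle p\Rightarrow\psi$ is vacuously true. One may prefer a clause that treats such antecedents by a limit. The translation from $\Rexp$ does not depend on this choice. At every point where its correctness proof evaluates an antecedent, either no state is available or the least divergence is attained. (For $\Ind$, the function $F$ attains its minimum in $(0,1)$, since $F'$ tends to $-\infty$ at $0$ and to $+\infty$ at $1$.) So the translation for the global variant remains correct for any clause that agrees with that variant in those two cases.

\section{Conclusion}

We have seen that the decidability theorem of \cite{HI} has two very different continuations. If Kolodny and MacFarlane's clause is kept word for word, then adding ``probably'' rules out any recursive axiomatization over finite models (\S\ref{Sem}). If it is recognized as local minimization of relative entropy, then the logic translates into the real exponential field (\S\ref{Up}), and with fair coins it expresses everything that field can say about a finite probability distribution (\S\ref{Down}). Thus a recursive axiomatization of ``if'', ``must'', and ``probably'' on this semantics would amount to a decision procedure for real exponentiation.

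We have not given an explicit system of axioms. The fragment of rank at most $1$, which covers conditionals of the Judy Benjamin kind and is unconditionally decidable, is the natural place to look for a perspicuous one. We also leave open whether rank $2$ already suffices in Theorem \ref{Main}.\ref{MainA}.

\begin{thebibliography}{99}

\bibitem{BG} A. Berarducci and F. Gallinaro (2026): \emph{On the elementary theory of the real exponential field}. arXiv:2603.08365.

\bibitem{Report} \emph{Computable Functions not Realized by Transformers without CoT} (2026). Preprint, arXiv:2612.19070.

\bibitem{Csiszar} I. Csisz\'ar (1975): \emph{$I$-divergence geometry of probability distributions and minimization problems}. Annals of Probability 3, pp. 146--158.

\bibitem{ELTT} Yu. L. Ershov, I. A. Lavrov, A. D. Taimanov, and M. A. Taitslin (1965): \emph{Elementary theories}. Russian Mathematical Surveys 20(4), pp. 35--105.

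\bibitem{FHM} R. Fagin, J. Y. Halpern, and N. Megiddo (1990): \emph{A logic for reasoning about probabilities}. Information and Computation 87, pp. 78--128.

\bibitem{FR} J. Ferrante and C. W. Rackoff (1979): \emph{The Computational Complexity of Logical Theories}. Lecture Notes in Mathematics 718, Springer.

\bibitem{vF} B. C. van Fraassen (1981): \emph{A problem for relative information minimizers in probability kinematics}. British Journal for the Philosophy of Science 32, pp. 375--379.

\bibitem{Hankala} T. Hankala, M. Hannula, J. Kontinen, and J. Virtema (2023): \emph{Complexity of neural network training and ETR: extensions with effectively continuous functions}. arXiv:2305.11833.

\bibitem{HI} W. H. Holliday and T. F. Icard, III (2017): \emph{Indicative conditionals and dynamic epistemic logic}. In Proceedings of TARK 2017, EPTCS 251. arXiv:1707.08752.

\bibitem{Ibeling} D. Ibeling, T. Icard, K. Mierzewski, and M. Moss\'e (2023): \emph{Probing the quantitative--qualitative divide in probabilistic reasoning}. arXiv:2307.05659.

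\bibitem{KI} G. Kern-Isberner (2001): \emph{Conditionals in Nonmonotonic Reasoning and Belief Revision}. Lecture Notes in Computer Science 2087, Springer.

\bibitem{KM} N. Kolodny and J. MacFarlane (2010): \emph{Ifs and oughts}. Journal of Philosophy 107, pp. 115--143.

\bibitem{MW} A. Macintyre and A. J. Wilkie (1996): \emph{On the decidability of the real exponential field}. In P. Odifreddi, editor, Kreiseliana, A K Peters, pp. 441--467.

\bibitem{PS} L. Pachter and B. Sturmfels, editors (2005): \emph{Algebraic Statistics for Computational Biology}. Cambridge University Press.

\bibitem{ShoreJohnson} J. E. Shore and R. W. Johnson (1980): \emph{Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy}. IEEE Transactions on Information Theory 26, pp. 26--37.

\bibitem{Tarski} A. Tarski (1951): \emph{A Decision Method for Elementary Algebra and Geometry}, second edition. University of California Press.

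\bibitem{WJ} M. J. Wainwright and M. I. Jordan (2008): \emph{Graphical models, exponential families, and variational inference}. Foundations and Trends in Machine Learning 1, pp. 1--305.

\bibitem{Williams} P. M. Williams (1980): \emph{Bayesian conditionalisation and the principle of minimum information}. British Journal for the Philosophy of Science 31, pp. 131--144.

\bibitem{YalcinMT} S. Yalcin (2012): \emph{A counterexample to modus tollens}. Journal of Philosophical Logic 41, pp. 1001--1024.

\bibitem{YalcinCP} S. Yalcin (2012): \emph{Context probabilism}. In M. Aloni et al., editors, Logic, Language and Meaning: 18th Amsterdam Colloquium, Springer, pp. 12--21.

\end{thebibliography}
\end{document}
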